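# Quick Response with Imperfect Forecasts: Exact Distributionally Robust Policies and a Sharp Win–Win Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work on distributionally robust quick response finds that a waste constraint can raise profit and lower waste together, provided the firm sees demand before its last production run. We study a firm that sees only forecasts. It makes one product, buys raw material once, and produces in any number of rounds at nondecreasing unit costs, limited only by that material. On a finite grid, we solve the waste-constrained problem over all nonanticipative policies by one linear program, of size polynomial in the horizon and the number of grid points. This holds for every ambiguity set defined by pairwise submodular expectation bounds, including moment or Wasserstein information on demand combined with bounds on forecast errors. For a Wasserstein ball around entire forecast paths in a box, we give an exact conic program of polynomial size for each fixed horizon. When the horizon varies, that model is NP-hard already without the waste constraint. Finally, suppose that only the demand mean, its variance and bounds on mean squared forecast errors are known, and that Scarf's order earns a positive worst-case profit. We determine exactly when quick response improves on that order in both worst-case profit and worst-case waste. With one reorder, the forecast's guaranteed $R^2$ must exceed the material share of unit cost plus the ratio of the expediting premium to the margin.

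## 1. Introduction

A firm that buys material before it knows demand will discard part of what it buys. Quick response aims to limit this loss by postponing production until more is known. Long and Gui (2023) showed that it can backfire: the option to produce late encourages the firm to buy more material, and total waste can rise. Papavassilopoulos, Hanasusanto and Wang (2025), henceforth PHW, proposed a remedy. They maximize worst-case expected profit subject to a bound on the waste-to-consumption (WTC) ratio. Their experiments show that the constrained system can beat a traditional one on both profit and waste.

In the PHW model, demand is known exactly before the second and last production run. In practice a firm reorders on early sales, pre-orders or model forecasts, often several times, and these signals can be wrong. This raises two challenges.

The first is computational. With exact information, the reorder quantity is an explicit function of demand, and only two numbers remain to be chosen. With forecasts, each reorder is an unknown function of the whole forecast history. Moreover, error statistics are averages over histories, so the ambiguity set does not decompose round by round. Profit and waste may also have different worst-case distributions.

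The second is managerial. Postponing production on the strength of a wrong forecast loses sales and leaves material unused. It is therefore unclear when the win–win outcome survives.

Our contributions concern one product, nondecreasing unit production costs, and no capacity limit other than the material.

- **An exact solution for any number of rounds.** We characterize the pathwise cost and shortage bounds that a policy can meet, and give one explicit policy that meets them (Theorem 1). For pairwise submodular ambiguity sets on a $K$-point grid, the WTC-constrained problem with $T$ reorders becomes a linear program with $O(T^4K^2)$ constraints, besides those describing the ambiguity set (Theorem 2). The scenario tree can have $K^{T+1}$ leaves. For mean and mean absolute deviation (MAD) information with absolute forecast errors, three grid points solve the continuous problem (Proposition 1).
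- **A limit on tractability.** A type-2 Wasserstein ball around whole sample paths in a box gives an exact second-order cone program, polynomial for fixed $T$. If $T$ is part of the input, the problem is NP-hard even with free material and no waste constraint (Theorem 3).
- **A sharp win–win test.** Suppose the demand mean and variance are known, mean squared forecast errors are bounded, and Scarf's order is strictly profitable. Then the area under an explicit convex curve decides between two cases (Theorem 4). Either some policy strictly improves worst-case profit, waste and WTC ratio together, or no policy improves worst-case profit.

### 1.1 Literature Review

Quick response with forecast updating has mostly been studied under a specified probability model (Fisher and Raman 1996, Iyer and Bergen 1997, Wang et al. 2012). Distribution-free ordering starts with Scarf (1958). Gallego and Moon (1993) added a second purchase after demand is observed, and PHW added raw material and the WTC constraint. We use PHW's linearization of that constraint.

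Exact multistage results in distributionally robust optimization (DRO) are known for martingale demand (Xin and Goldberg 2022, Leng et al. 2026) and for nested-distance balls (Gao et al. 2024). Those ambiguity sets restrict conditional distributions, whereas ours restrict unconditional averages. Submodular ambiguity sets are due to Natarajan et al. (2023), and Long et al. (2024) use supermodularity in two-stage DRO. Our step is to show that, in quick response, submodularity survives optimization over policies with arbitrarily many stages. Hanasusanto and Kuhn (2018) give conic reformulations of two-stage Wasserstein problems.

The closest work in technique is by Feng et al. (2025) and Chen et al. (2025), who study sequential ordering under adversarial prediction intervals. The combs of Section 2 are related to the single-switch adversaries of the former and the future-imposed conditions of the latter. Those papers allow supply limits in each round, which we do not. Their criteria are worst cases over paths, while we optimize and constrain worst-case expectations. The idea of acting up to the limit that a target guarantee permits appears in the greedy rule of Feng et al. It is related to the threat-based policies of El-Yaniv et al. (2001).

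### 1.2 Paper Structure and Notation

Section 2 presents the model and the structural theorem. Section 3 derives the reformulations, and Section 4 gives the win–win test. All proofs are in the Appendix. We write $y^+=\max\{y,0\}$, and $\mathcal P_0(\Xi)$ for the probability distributions on $\Xi$. Norms of vectors are Euclidean.

## 2. Production Planning with Imperfect Forecasts

In round $0$ the firm buys $x$ units of material at unit cost $c_m\ge0$ and produces $q_0$ units. In round $t=1,\dots,T$ it observes a forecast $F_t$ and raises cumulative production to $q_t$. Demand $D\ge0$ is then realized, and goods sell at price $p$. Unit production costs satisfy
$$0<c_0\le c_1\le\dots\le c_T\le c_{T+1}:=p .$$

A *path* is a realization $\xi=(f_1,\dots,f_T,d)$ in a given set $\Xi$. A *policy* consists of numbers $x,q_0$ and Borel functions $q_t(f_1,\dots,f_t)$ with $0\le q_0\le\dots\le q_T\le x$. With $q_{-1}=0$, cumulative spending, sales and profit are
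$$B_t=\sum_{u=0}^t c_u(q_u-q_{u-1}),\qquad S=\min\{d,q_T\},\qquad \Pi=pS-c_mx-B_T .$$
Unused material and unsold goods add up to the waste $x-S$. Given an ambiguity set $\mathcal P\subseteq\mathcal P_0(\Xi)$ and a WTC target $\tau\ge0$, the problem is
$$\sup_{\text{policies}}\ \inf_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[\Pi]\quad\text{s.t.}\quad \mathbb E_{\mathbb Q}[x-S]\le\tau\,\mathbb E_{\mathbb Q}[S]\quad\forall\,\mathbb Q\in\mathcal P. \tag{1}$$
The PHW setting corresponds to $T=1$ and $F_1=D$. We do not assume that forecasts are unbiased, Markovian or a martingale.

Define the *loss* $L=B_T+p(d-q_T)^+$, so that $\Pi=pd-c_mx-L$. Duality will turn (1) into a search for functions $\Phi$ and $\Psi$ such that
$$L\le\Phi\quad\text{and}\quad(d-q_T)^+\le\Psi\qquad\text{on }\Xi. \tag{2}$$
We first determine which pairs $(\Phi,\Psi)$ a policy can meet. Let
$$a_t=\frac1{c_t}-\frac1{c_{t+1}}\ge0,\qquad t=0,\dots,T.$$
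A *comb* is a tuple $(\xi,\eta^0,\dots,\eta^T)$ of paths in $\Xi$ in which $\eta^t$ has the same first $t$ forecasts as $\xi$. Thus the firm cannot tell $\eta^t$ from $\xi$ through round $t$.

**Theorem 1.** *Let $\Xi$ be finite or a compact box, let $\Phi,\Psi:\Xi\to\mathbb R$ be continuous, and let $x\ge0$. Some policy with procurement $x$ satisfies (2) if and only if every comb satisfies*
$$\Phi(\xi)\ge0,\qquad\Psi(\xi)\ge0,\qquad\Psi(\xi)\ge d-x, \tag{3a}$$
$$\Phi(\xi)+c_s\sum_{t=0}^{s-1}a_t\Phi(\eta^t)\ge pd-(p-c_s)x,\qquad s=0,\dots,T+1, \tag{3b}$$
$$\Psi(\xi)+\sum_{t=0}^Ta_t\Phi(\eta^t)+\frac{\Phi(\eta^T)}p\ge d, \tag{3c}$$
*where $d$ is the demand on $\xi$. In that case (2) is met by the* budget policy
$$q_t=\min\Big\{x,\ \sum_{u=0}^t\frac{W_u-W_{u-1}}{c_u}\Big\}. \tag{4}$$
*Here $W_{-1}=0$, and $W_t$ is the minimum of $\Phi$ over the paths that begin with the observed forecasts $f_1,\dots,f_t$.*

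The quantity $W_t$ is the budget that the firm is sure to have, whatever happens later. It grows as forecasts rule out paths. The policy spends each increase at once, while production is cheapest, until the material runs out.

Among policies with procurement $x$ and $L\le\Phi$, this one produces the most on every path. That is why one policy serves both profit and waste, even when their worst-case distributions differ.

## 3. Distributionally Robust Frameworks with a Waste Constraint

### 3.1 Submodular DRO Model

Let $G\subset\mathbb R_+$ have $K$ points. A subset of $G^2$ is a *sublattice* if it is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. A function $h$ is *submodular* if $h(y\wedge y')+h(y\vee y')\le h(y)+h(y')$. A *pairwise submodular ambiguity set* is a nonempty set
$$\mathcal P=\{\mathbb Q\in\mathcal P_0(\Xi):\ \mathbb E_{\mathbb Q}[\mathbf g]+\mathbf A\mathbf z\le\mathbf b\ \text{ for some }\mathbf z\ge\mathbf0\} \tag{5}$$
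with two properties. First, $\Xi=\{\xi\in G^{T+1}:(\xi_i,\xi_j)\in\mathcal R_{ij}\ \forall i<j\}$ for sublattices $\mathcal R_{ij}$. Second, each component of $\mathbf g$ is given as a sum of tabulated submodular functions of at most two coordinates.

This class allows any consistent combination of the following information.

- **Marginal distributions.** Every function of one coordinate is submodular, so any polyhedral restriction on the marginals is allowed. Examples are a known demand distribution, given moments, and a Wasserstein ball around an empirical demand distribution, with $\mathbf z$ as the transport plan.
- **Forecast accuracy.** For convex $\ell$, one may bound $\mathbb E[\ell(D-F_t)]$ and $\mathbb E[\ell(F_t-F_u)]$ from above. This covers absolute, squared and quantile errors.
- **Support.** One may impose error bands $|D-F_t|\le\Delta_t$, or the ordering $F_1\le\dots\le F_T\le D$ of accumulating pre-orders.

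Let $\Lambda=\{\boldsymbol\lambda\ge\mathbf0:\mathbf A^\top\boldsymbol\lambda\ge\mathbf0\}$.

**Theorem 2.** *Under the ambiguity set (5), problem (1) has the same optimal value as*
$$\begin{aligned}\max\quad&-c_mx-\alpha-\mathbf b^\top\boldsymbol\lambda\\ \text{s.t.}\quad&x\ge0,\quad\alpha,\beta\in\mathbb R,\quad\boldsymbol\lambda,\boldsymbol\nu\in\Lambda,\\&x+(1+\tau)(\beta+\mathbf b^\top\boldsymbol\nu)\le0,\\&\Phi=pd+\alpha+\boldsymbol\lambda^\top\mathbf g\ \text{ and }\ \Psi=d+\beta+\boldsymbol\nu^\top\mathbf g\ \text{ satisfy (3)}.\end{aligned} \tag{6}$$
*The last line has an exact description by $O(T^4K^2)$ linear inequalities in $O(T^4K)$ auxiliary variables. The budget policy of an optimal solution is optimal in (1). For rational data, this solution and each production decision can be computed in time polynomial in $T$, $K$ and the length of the data.*

The firm solves one linear program before the season, and a smaller one in each round to update $W_t$. No restriction to a class of decision rules is involved. For the problem without a waste constraint, delete the inequality containing $\tau$.

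### 3.2 Mean–MAD DRO Model

The mean–MAD model of PHW extends to imperfect forecasts without discretization error.

**Proposition 1.** *Let $0\le\underline d<\mu<\overline d$ and $\Xi=[\underline d,\overline d]^{T+1}$. Suppose that $\mathcal P$ is nonempty and is defined by*
$$\mathbb E[D]=\mu,\qquad\mathbb E|D-\mu|=\sigma_1,\qquad\mathbb E|D-F_t|\le\epsilon_t\quad(t=1,\dots,T).$$
*Then (1) has the value of (6) on the full grid $\{\underline d,\mu,\overline d\}^{T+1}$, a linear program with $O(T^4)$ variables and constraints. The same multipliers define an optimal budget policy on $\Xi$.*

### 3.3 Wasserstein DRO Model on Paths

Given paths $\hat\xi^1,\dots,\hat\xi^N$ from past seasons, one could instead place the ambiguity set around their joint empirical distribution.

**Theorem 3.** *Let $\Xi$ be a compact box containing the samples. Let $\mathcal P$ be the type-2 Wasserstein ball of radius $\epsilon>0$ around their empirical distribution.*

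1. *Problem (1) has the same value as a second-order cone program with $O(T^3N^{T+1})$ variables and constraints. Each feasible point gives a feasible budget policy whose worst-case profit is at least the objective value of that point.*
2. *If $T$ is part of the input and $\epsilon^2$ and all other data are rational, deciding whether the optimal value is positive is NP-hard in the version with $c_m=0$ and no waste constraint.*

With one reorder, the conic program has size $O(N^2)$. With many reorders, Theorem 2 gives a computational reason to summarize the data by a demand distribution and error statistics.

## 4. Quick Response or Not: A Sharp Test

Let $\Xi=\mathbb R^T\times\mathbb R_+$, and let $\mathcal P$ consist of all distributions with
$$\mathbb E[D]=\mu,\qquad\operatorname{Var}(D)=\sigma^2,\qquad\mathbb E[(D-F_t)^2]\le(1-R_t^2)\sigma^2\quad(t=1,\dots,T), \tag{7}$$
where $\mu,\sigma>0$ and $R_t^2\in[0,1]$. Put $k=c_0+c_m$ and $\theta=k/p$, and assume
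$$k<p\qquad\text{and}\qquad\mu^2/\sigma^2>k/(p-k). \tag{8}$$
This is Scarf's (1958) condition for a firm without quick response to have a positive worst-case profit. Define
$$d_L=\mu-\sigma\sqrt{\tfrac{\theta}{1-\theta}}>0,\qquad d_H=\mu+\sigma\sqrt{\tfrac{1-\theta}{\theta}},\qquad x_0=\frac{d_L+d_H}2 .$$
The optimal plan without quick response is *Scarf's plan*: buy and produce $x_0$ in round $0$. Its worst-case profit is $V_0=(p-k)d_L$.

Let $H$ be the largest convex function on $[0,p]$ with
$$H(0)\le1,\qquad H(c_t)\le(1-\theta)(1-R_t^2)\quad(t=1,\dots,T),\qquad H(p)\le0.$$
Its graph is the lower convex hull of scaled forecast error plotted against production cost. Let $\mathcal A=2\int_0^pH(c)\,dc$.

**Theorem 4.** *Assume (7) and (8).*

1. *If $\mathcal A<pc_0/k$, some policy has strictly higher worst-case expected profit than Scarf's plan, strictly lower worst-case expected waste, and a strictly lower worst-case WTC ratio. It also buys strictly less material.*
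2. *If $\mathcal A\ge pc_0/k$, there is one distribution in $\mathcal P$ under which no policy has expected profit above $V_0$.*

So whenever quick response has any guaranteed value in this model, it can be managed to reduce worst-case waste as well.

**Corollary 1.** *Assume (7) and (8). If $T=1$ and $c_1=c_0+\delta$, the first case holds if and only if*
$$R_1^2>\frac{c_m}{c_0+c_m}+\frac{\delta}{p-c_0-c_m}. \tag{9}$$
*For any $T$, the second case holds if $R_t^2\le c_m/(c_0+c_m)$ for all $t$.*

At $R_1^2=1$, condition (9) becomes $c_m<(p-c_0-\delta)c_0/(c_0+\delta)$. Up to the boundary case, this is the adoption condition of Long and Gui (2023). The first term in (9) does not vanish with the premium: expensive material calls for accurate forecasts even when expediting is free.

In PHW's calibration, $p=0.6$, $c_0=0.1$ and $c_m=0.15$. A single reorder with $\delta=0.1$ then needs $R_1^2>31/35\approx0.886$. No number of reorders helps if every $R_t^2$ is at most $0.6$.

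Rounds can also be complements. Take $(c_1,R_1^2)=(0.12,0.65)$ and $(c_2,R_2^2)=(0.20,0.88)$. Each round fails (9) alone. Together they give $\mathcal A\approx0.194<0.24=pc_0/k$, and hence a win–win.

## 5. Conclusion

Waste-constrained robust quick response remains exactly solvable with imperfect forecasts and many rounds, provided the ambiguity set is pairwise submodular on a finite grid. Under mean–variance information and Scarf's condition, an area test determines when a win–win is available.

The results have limits. Optimality is judged before the season, as in (1). The budget policy is optimal for the worst case and may produce more than is needed on other paths. We have not treated capacity limits in each round or several products sharing one material.

## Appendix. Proofs and Auxiliary Results

**Lemma 1.** *Put $B_{-1}=0$. For every policy, every path and $s=0,\dots,T+1$,*
$$q_{s-1}=\sum_{t=0}^{s-1}a_tB_t+\frac{B_{s-1}}{c_s}, \tag{10}$$
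$$L+c_s\sum_{t=0}^{s-1}a_tB_t=pd-(p-c_s)q_T+\sum_{t=s}^T(c_t-c_s)(q_t-q_{t-1})+p(q_T-d)^+. \tag{11}$$
*In particular, the left side of (11) is at least $pd-(p-c_s)x$.*

*Proof.* Summation by parts in $q_{s-1}=\sum_{t<s}(B_t-B_{t-1})/c_t$ gives (10). Next,
$$L=B_{s-1}+c_s(q_T-q_{s-1})+\sum_{t=s}^T(c_t-c_s)(q_t-q_{t-1})+p(d-q_T)+p(q_T-d)^+ .$$
Adding $c_s\sum_{t<s}a_tB_t=c_sq_{s-1}-B_{s-1}$ gives (11). The last two terms of (11) are nonnegative, and $q_T\le x$. ∎

### Proof of Theorem 1

*Necessity.* Suppose a policy satisfies (2). Then (3a) follows from $L\ge0$ and $q_T\le x$. On any comb, nonanticipativity gives
$$B_t(\xi)=B_t(\eta^t)\le L(\eta^t)\le\Phi(\eta^t).$$
Since $a_t\ge0$, Lemma 1 yields (3b). Equation (10) with $s=T+1$, together with $\Psi\ge d-q_T$, yields (3c).

*Sufficiency.* The minima defining $W_t$ are attained and are continuous in $(f_1,\dots,f_t)$. By (3a), $0\le W_0\le\dots\le W_T\le\Phi$ on each path. Hence (4) is a policy. Fix $\xi$ and complete it to a comb with $\Phi(\eta^t)=W_t$ for all $t$. Let $Q_t$ denote the sum in (4).

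If $d\le q_T$, then $L=B_T\le W_T\le\Phi(\xi)$.

If $d>q_T$, let $s$ be the first round with $Q_s>x$, or $s=T+1$ if there is none. Then $B_t=W_t$ for $t<s$. Also, either $q_s=\dots=q_T=x$, or $s=T+1$ and $c_s=p$. In both cases (11) reads
$$L+c_s\sum_{t<s}a_tW_t=pd-(p-c_s)x,$$
and (3b) gives $L\le\Phi(\xi)$.

Finally, summation by parts gives $Q_T=\sum_{t\le T}a_tW_t+W_T/p$. Thus (3a) and (3c) imply
$$(d-q_T)^+=\max\{0,\ d-x,\ d-Q_T\}\le\Psi(\xi).\qquad∎$$

Any policy with $L\le\Phi$ has $B_t\le W_t$, and so $q_t\le Q_t$ by (10). This proves the maximality noted after the theorem.

### Proof of Theorem 2

We use the known exactness of a linear relaxation for pairwise submodular functions (see Werner 2007), and include its short proof.

**Lemma 2.** *Let $(V,E)$ be a finite multigraph without loops. Give each vertex a function $h_v$ on $G$. Give each edge $e=(u,v)$ a sublattice $\mathcal R_e\subseteq G^2$ and a submodular function $h_e$. Suppose that $Z=\{z\in G^V:(z_u,z_v)\in\mathcal R_e\ \forall e=(u,v)\}$ is nonempty. Then the minimum over $Z$ of $\sum_vh_v(z_v)+\sum_eh_e(z_u,z_v)$ equals the maximum of $\sum_v\rho_v$ over all $\rho,m$ satisfying*
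$$\begin{aligned}\rho_v&\le h_v(y)+\textstyle\sum_{e\ni v}m_{e,v}(y)&&(v\in V,\ y\in G),\\ m_{e,u}(y)+m_{e,v}(y')&\le h_e(y,y')&&(e=(u,v),\ (y,y')\in\mathcal R_e).\end{aligned} \tag{12}$$

*Proof.* The dual program chooses distributions $\pi_v$ on $G$ and couplings $\pi_e$ of $\pi_u,\pi_v$ supported on $\mathcal R_e$. It minimizes $\sum_v\mathbb E_{\pi_v}[h_v]+\sum_e\mathbb E_{\pi_e}[h_e]$. Point masses show that its value is at most the minimum over $Z$.

Among its optimal solutions, take one maximizing $\sum_e\mathbb E_{\pi_e}[yy']$. Suppose some $\pi_e$ charges two incomparable points, and move equal small masses from them to their meet and join. This preserves the marginals and the support constraint, does not increase the cost, and strictly increases $\mathbb E_{\pi_e}[yy']$. That is a contradiction.

So every $\pi_e$ is the comonotone coupling of its marginals. Evaluate the quantile functions of all the $\pi_v$ at one uniform random variable. The resulting vector lies in $Z$ almost surely, and its expected cost is the dual value. That value is therefore at least the minimum over $Z$. ∎

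*Equivalence.* Since $\mathcal P$ is nonempty, linear programming duality gives, for every $h:\Xi\to\mathbb R$,
$$\max_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[h]=\min\{\alpha+\mathbf b^\top\boldsymbol\lambda:\ \boldsymbol\lambda\in\Lambda,\ h\le\alpha+\boldsymbol\lambda^\top\mathbf g\text{ on }\Xi\}. \tag{13}$$
The objective of (1) is $-c_mx-\max_{\mathbb Q}\mathbb E_{\mathbb Q}[L-pD]$. Since $-S=(d-q_T)^+-d$, its constraint is
$$x+(1+\tau)\max_{\mathbb Q}\mathbb E_{\mathbb Q}[(D-q_T)^+-D]\le0 .$$
Apply (13) to both maxima. Problem (1) becomes (6), except that the last line is replaced by the existence of a policy satisfying (2). By Theorem 1, this is equivalent to (3), and the budget policy can be used.

*Size.* System (3) consists of $T+6$ families of inequalities indexed by combs. A comb has $O(T^2)$ free coordinates: those of $\xi$ and the last $T+1-t$ of each $\eta^t$. Take these as vertices. For each of the $T+2$ paths and each pair $i<j$, add an edge with sublattice $\mathcal R_{ij}$. This gives $O(T^3)$ edges, and $Z$ is exactly the set of combs.

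In each family, $\Phi$ and $\Psi$ have nonnegative constant coefficients, and $\boldsymbol\lambda,\boldsymbol\nu\ge\mathbf0$. Hence the left side minus the right side has the form required by Lemma 2. Its tables are linear in $(x,\alpha,\beta,\boldsymbol\lambda,\boldsymbol\nu)$. The family therefore holds if and only if (12) has a solution with $\sum_v\rho_v\ge0$. This takes $O(T^3K^2)$ linear inequalities and $O(T^3K)$ variables per family.

The program is feasible, because the zero policy is, and its value is at most $p\max G$. So it has an optimal solution. Finally, $W_t$ is computed by Lemma 2 on a single path. Fixing the coordinates $i\le t$ amounts to intersecting $\mathcal R_{i,T+1}$ with the sublattice $\{f_i\}\times G$. ∎

### Proof of Proposition 1

Let $G=\{\underline d,\mu,\overline d\}$, and let $\mathbf g$ consist of $\pm d$, $\pm|d-\mu|$ and the functions $|d-f_t|$. The ambiguity set on the grid is nonempty: round a feasible $D$ randomly to its neighboring grid points without bias, and set every $F_t$ equal to the result. It is also a subset of $\mathcal P$. Restricting policies to the grid thus shows that the value of (1) is at most that of (6).

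Conversely, take an optimal solution of (6) and extend $\Phi,\Psi$ to the box by the same formulas. Let $z_v$ be the free coordinates of a comb. The hyperplanes $z_u=z_v$ and $z_v=\mu$ cut their box into polytopes. On each polytope, all inequalities in (3) are affine.

Every vertex of such a polytope has all its coordinates in $G$. Indeed, if some coordinate had a value $y\notin G$, all coordinates equal to $y$ could be shifted together in either direction within the polytope. So (3) holds on the whole box.

Theorem 1 now gives (2) for the budget policy. Taking expectations under any $\mathbb Q\in\mathcal P$ shows that this policy is feasible and earns at least the value of (6). ∎

### Proof of Theorem 3

*Part 1.* For bounded Borel $h$, we have the standard identity (cf. Gao and Kleywegt 2023)
$$\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[h]=\min\Big\{\lambda\epsilon^2+\frac1N\sum_i\gamma_i:\ \lambda\ge0,\ h(\xi)\le\min_i\big[\gamma_i+\lambda\|\xi-\hat\xi^i\|^2\big]\ \forall\xi\in\Xi\Big\}.$$
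It is Lagrange duality for the single transport-cost constraint, which is strictly feasible because $\epsilon>0$.

As in the proof of Theorem 2, problem (1) becomes the maximization of $-c_mx-\lambda\epsilon^2-\frac1N\sum_i\gamma_i$. The constraints are $x,\lambda,\nu\ge0$, the inequality $x+(1+\tau)(\nu\epsilon^2+\frac1N\sum_i\gamma_i')\le0$, and (3) for
$$\Phi=pd+\min_i\big[\gamma_i+\lambda\|\xi-\hat\xi^i\|^2\big],\qquad\Psi=d+\min_i\big[\gamma_i'+\nu\|\xi-\hat\xi^i\|^2\big].$$

The path $\eta^0$ is unrestricted, so $\Phi(\eta^0)$ can be replaced by a scalar $w$ subject to $w\le\Phi$ on $\Xi$. Each family then holds if and only if it holds for each of the at most $N^{T+1}$ choices of an index $i$ in its minima.

For a fixed choice, the expression to be bounded below is a separable convex quadratic in the $O(T^2)$ comb coordinates. Its coefficients are affine in the decision variables. Introduce a lower bound $r$ for the term of each coordinate. For $A\ge0$, duality shows that $\min_{l\le y\le u}(Ay^2+By)\ge r$ if and only if there are $\zeta,\zeta'\ge0$ with
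$$\zeta l-\zeta'u-r\ge0,\qquad(B-\zeta+\zeta')^2\le4A(\zeta l-\zeta'u-r).$$
This is a rotated second-order cone constraint. Counting these constraints proves Part 1.

*Part 2.* We reduce from MAX-CUT. Given a simple graph with $n\ge2$ vertices and $e$ edges, and an integer $0\le\kappa\le e$, we ask whether the maximum cut size $\kappa^*$ is at least $\kappa$. Orient the edges, and let $v_j\in\{0,\pm1\}^e$ be the signed incidence vector of vertex $j$. For signs $s_j$, the number $\|\sum_js_jv_j\|^2$ is four times the size of the corresponding cut.

**The instance.** Set
$$T=e+1+n,\qquad t_j=e+j,\qquad\omega=\frac1{7n^6},\qquad M=16n^4T.$$
Let $p=1$. Define the costs by $a_{t_j}=\omega$ for $j=1,\dots,n$, and $a_t=0$ otherwise. By (10), every policy satisfies
$$q_T-B_T=\omega\sum_jB_{t_j}. \tag{14}$$
Let $\Xi=[-2n^2,2n^2]^T\times[0,4M]$ and $N=2n+1$. One *high* sample has all forecasts $0$ and demand $4M$. The other samples have demand $0$ and forecast vectors
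$$z^{j,s}=(sv_j,\ nj,\ 2n^2\mathbf e_j)\in\mathbb R^e\times\mathbb R\times\mathbb R^n,\qquad j=1,\dots,n,\quad s=\pm1,$$
where $\mathbf e_j$ is a unit vector. Let $P_t$ set all coordinates after the $t$-th to zero, and define
$$\psi_t(f)=\min_{j,s}\|P_t(f-z^{j,s})\|^2,\qquad C^*=\min_f\Big\{\|f\|^2+\omega\sum_j\psi_{t_j}(f)\Big\}.$$

**Evaluating $C^*$.** Fix the sample vector $z_j$ used in each $\psi_{t_j}$. Each coordinate of the minimizing $f$ is a weighted average of $0$ and sample coordinates, so $f$ lies in the box. With $n_u=\#\{j:t_j\ge u\}$, the minimum is
$$\omega\sum_j\|P_{t_j}z_j\|^2-\omega^2\sum_{u=1}^T\frac{\big(\sum_j(P_{t_j}z_j)_u\big)^2}{1+\omega n_u}.$$
Since $\|z_j\|^2\le6n^4$, the subtracted term is at most $6n^6\omega^2<\omega$. Moreover,
$$\|P_{t_j}z^{i,s}\|^2=\deg(i)+n^2i^2+4n^4\mathbf 1\{i<j\}$$
is an integer, and it is smallest exactly when $i=j$. Any optimal choice therefore has $z_j=z^{j,s_j}$ for all $j$. Optimizing the signs gives $C^*=C(\kappa^*)$, where
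$$C(\kappa)=\omega\Big(2e+n^2\sum_jj^2\Big)-\frac{\omega^2}{1+\omega n}\Big(n^2\big(\textstyle\sum_jj\big)^2+4\kappa\Big).$$
On $[0,e]$ this function is strictly decreasing, with values in $(0,1)$. Set $\epsilon^2=C(\kappa)/N$. Then $\kappa^*\ge\kappa$ if and only if $C^*\le N\epsilon^2$.

**Case $C^*\le N\epsilon^2$.** Let $f^*$ and $(s_j)$ attain $C^*$. Move the forecasts of the high sample to $f^*$. For each $j$, take a fraction $\omega$ of the sample $z^{j,s_j}$ and replace its first $t_j$ forecasts by those of $f^*$. The transport cost is $C^*/N$, so the new distribution lies in $\mathcal P$.

By (14), any policy earns at most $\omega\sum_jB_{t_j}(f^*)$ on the high path, which has mass $1/N$. It earns at most $-B_{t_j}(f^*)$ on the $j$-th moved piece, which has mass $\omega/N$. It earns at most $0$ elsewhere. Its expected profit is thus at most $0$.

**Case $C^*>N\epsilon^2$.** The functions $\psi_t$ are nondecreasing in $t$, depend only on the first $t$ forecasts, and lie in $[0,M]$. So $B_t=\psi_t$ and $x=2M$ define a policy, since (14) gives $q_T\le2M$.

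For each zero-demand sample $\hat\xi$, we have $\Pi\ge-\psi_T\ge-\|\xi-\hat\xi\|^2$. If $d\ge q_T$, then (14) gives $\Pi\ge C^*-\|f\|^2$. If $d<q_T$, then $\Pi\ge-M\ge C^*-(4M-d)^2$. In both cases $\Pi\ge C^*-\|\xi-\hat\xi\|^2$ for the high sample $\hat\xi$. Integrating over an optimal transport plan gives $\mathbb E_{\mathbb Q}[\Pi]\ge C^*/N-\epsilon^2>0$ for all $\mathbb Q\in\mathcal P$.

The optimal value is therefore positive exactly when $\kappa^*<\kappa$. ∎

### Proof of Theorem 4

Let $\Delta=d_H-d_L$. Then $\mu=d_L+\theta\Delta$ and $\sigma^2=\theta(1-\theta)\Delta^2$. The condition of Part 1 reads $\theta\mathcal A<c_0$. The function $H$ is convex, nonincreasing and piecewise linear, with $H(0)=1$, $H(p)=0$ and kinks among $c_1,\dots,c_T$.

*Part 1.* Let $0=y_0<y_1<\dots<y_{n+1}=p$ be the breakpoints of $H$. For $1\le j\le n$, choose a round $t_j\ge1$ with $y_j=c_{t_j}$ and $H(y_j)=(1-\theta)(1-R_{t_j}^2)$. Then $t_1<\dots<t_n$. With $\lambda_j=y_{j+1}-y_{j-1}$, the trapezoid rule gives
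$$\mathcal A=y_1+\sum_{j=1}^n\lambda_jH(y_j).$$

**Step 1: a rule for one postponed unit.** Define
$$\phi_j=\frac{F_{t_j}-d_L}{\Delta},\qquad u_t=\min\Big\{1,\sum_{j:\,t_j\le t}\frac{\lambda_j\phi_j^2}{y_j}\Big\},\qquad\tilde B=\sum_{t=1}^Tc_t(u_t-u_{t-1}),$$
so that $u_0=0$. We claim that for $I\in\{0,1\}$,
$$\tilde B+p(1-u_T)I\le y_1I+\sum_j\lambda_j(I-\phi_j)^2. \tag{15}$$
For $I=0$, this holds because round $t_j$ spends at most $\lambda_j\phi_j^2$.

For $I=1$, let $s$ be the first $j$ at which the sum defining $u_{t_j}$ exceeds $1$, or $s=n+1$ if there is none. The left side of (15) equals $y_s-\sum_{j<s}(y_s/y_j-1)\lambda_j\phi_j^2$. For all real $\phi$,
$$(1-\phi)^2+(y_s/y_j-1)\phi^2\ge1-y_j/y_s .$$
Telescoping gives $\sum_{j<s}\lambda_j=y_s+y_{s-1}-y_1$ and $\sum_{j<s}\lambda_jy_j=y_sy_{s-1}$. Hence $\sum_{j<s}\lambda_j(1-y_j/y_s)=y_s-y_1$, and (15) follows.

**Step 2: the policy.** Fix $\kappa>\theta x_0/((1-\theta)d_L)$. For $\zeta>0$ with $(\kappa+1)\zeta\le\Delta/4$, let
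$$x=x_0-\kappa\zeta,\qquad q_t=x-\zeta(1-u_t).$$
This is a policy because $x_0>\Delta/2$. It buys less material than Scarf's plan.

**Step 3: waste.** Since $\min\{D,y\}=(D+y-|D-y|)/2$, the Cauchy–Schwarz inequality gives Scarf's bound
$$\mathbb E[\min\{D,y\}]\ge S_0(y):=\tfrac12\Big(\mu+y-\sqrt{\sigma^2+(y-\mu)^2}\Big).$$
Direct calculation gives
$$\sigma^2+(x_0-\mu)^2=\Delta^2/4,\qquad S_0(x_0)=\theta x_0+(1-\theta)d_L,\qquad S_0'(x_0)=\theta.$$
At $y=x_0$ the bound is attained in $\mathcal P$: let $D=d_H$ with probability $\theta$ and $D=d_L$ otherwise, and let $F_t=D$.

The worst-case waste and WTC ratio of our policy are at most $x-S_0(q_0)$ and $x/S_0(q_0)-1$. At $\zeta=0$, these bounds equal the exact values for Scarf's plan. Their derivatives in $\zeta$ at $0$ are
$$\theta-\kappa(1-\theta)\qquad\text{and}\qquad\frac{\theta x_0-\kappa(1-\theta)d_L}{S_0(x_0)^2}.$$
Both are negative, by the choice of $\kappa$ and because $x_0>d_L$. So both measures strictly improve for small $\zeta$.

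**Step 4: profit.** Fix $\mathbb Q\in\mathcal P$ and put
$$I=\mathbf 1\{D>x_0\},\qquad J=\mathbf 1\{x_0-\Delta/4<D\le x_0\},\qquad\rho=\Big(\mathbb E\Big[\Big(\frac{D-d_L}\Delta-I\Big)^2\Big]\Big)^{1/2}.$$
We have $(D-d_L-\Delta I)^2=(|D-x_0|-\Delta/2)^2$ and $\mathbb E[(D-x_0)^2]=\Delta^2/4$. It follows that $\mathbb E|D-x_0|=\Delta(\tfrac12-\rho^2)$. Thus $\rho\le1$, and the profit $\Pi_0$ of Scarf's plan satisfies
$$\mathbb E[\Pi_0]=V_0+p\Delta\rho^2/2. \tag{16}$$

The inequalities of Cauchy–Schwarz, Markov and Minkowski give, respectively,
$$|\mathbb E[I]-\theta|\le\rho,\qquad\mathbb E[J]\le4\rho,\qquad\mathbb E[(I-\phi_j)^2]\le\big(\sqrt{\theta H(y_j)}+\rho\big)^2\le\theta H(y_j)+3\rho .$$
Since $y_1\le p$ and $\sum_j\lambda_j\le2p$, inequality (15) implies
$$\mathbb E[\tilde B+p(1-u_T)I]\le\theta\mathcal A+7p\rho.$$

Compared with Scarf's plan, our policy saves $\zeta(\kappa k+c_0-\tilde B)$ in cost. It loses at most $\zeta[(\kappa+1-u_T)I+(\kappa+1)J]$ units of sales. Therefore
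$$\Pi-\Pi_0\ge\zeta\big[\kappa(k-pI)+c_0-\tilde B-p(1-u_T)I-p(\kappa+1)J\big].$$
Take expectations, use (16), and put $C=p(5\kappa+11)$. Then
$$\mathbb E[\Pi]\ge V_0+\zeta(c_0-\theta\mathcal A)+\frac{p\Delta\rho^2}2-\zeta C\rho\ \ge\ V_0+\zeta(c_0-\theta\mathcal A)-\frac{\zeta^2C^2}{2p\Delta}.$$
The last bound does not depend on $\mathbb Q$, and it exceeds $V_0$ for small $\zeta$. This proves Part 1.

*Part 2.* By the shape of $H$, there is a probability vector $w$ with
$$H(c)=\sum_{s=1}^{T+1}w_s(1-c/c_s)^+,\qquad\text{and hence}\qquad\mathcal A=\sum_sw_sc_s.$$
Let $\bar c=\theta\sum_sw_sc_s$, so that $\bar c\ge c_0$. If $\bar c>c_1$, mix $w$ with the unit mass at $s=1$ until $\bar c=c_1$. This is possible because $\theta<1$. Since $(1-c_u/c_1)^+=0$ for $u\ge1$, we obtain in either case
$$c_0\le\bar c\le c_1,\qquad\sum_sw_s(1-c_u/c_s)^+\le(1-\theta)(1-R_u^2)\quad(u=1,\dots,T). \tag{17}$$

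Define a distribution with three kinds of scenarios.

- Scenario $s$, for $1\le s\le T+1$, has probability $\theta w_s$ and demand $d_H$. Its forecasts are $F_u=d_L+\Delta\min\{1,c_u/c_s\}$.
- Scenario $(s,t)$, for $1\le t<s\le T+1$, has probability $\theta w_sc_sa_t$ and demand $d_L$. Its forecasts agree with scenario $s$ through round $t$ and equal $d_L$ afterward.
- One last scenario has probability $1-\bar c/c_1$. Its demand and all its forecasts equal $d_L$.

The probabilities sum to one because $1+c_s\sum_{t=1}^{s-1}a_t=c_s/c_1$. Demand equals $d_H$ with probability $\theta$, so it has mean $\mu$ and variance $\sigma^2$.

Consider the mean squared error in round $u$. Scenarios with index $s\le u$ and the last scenario contribute nothing. For $s>u$, put $r=c_u/c_s$. Scenario $s$ and the scenarios $(s,t)$ together contribute
$$\theta w_s\Delta^2\big[(1-r)^2+(1/r-1)r^2\big]=\theta w_s\Delta^2(1-r).$$
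By (17), the total is at most $(1-R_u^2)\sigma^2$. So the distribution lies in $\mathcal P$.

Now fix any policy. Its loss in scenario $(s,t)$ is at least the value of $B_t$ in scenario $s$. Its loss in the last scenario is at least $B_0=c_0q_0$. Applying Lemma 1 with index $s$ to scenario $s$ gives
$$\begin{aligned}\mathbb E[L]&\ge\sum_s\theta w_s\big[pd_H-(p-c_s)x-c_sa_0B_0\big]+(1-\bar c/c_1)B_0\\&=kd_H-(k-\bar c)x+(c_0-\bar c)q_0 .\end{aligned}$$
Since $p\mu-kd_H=V_0$, we conclude that
$$\mathbb E[\Pi]=p\mu-c_mx-\mathbb E[L]\le V_0+(c_0-\bar c)(x-q_0)\le V_0.\qquad∎$$

### Proof of Corollary 1

For $T=1$, the trapezoid rule gives $\mathcal A=\min\{p,\ c_1+(p-k)(1-R_1^2)\}$. Since $p\ge pc_0/k$, the first case of Theorem 4 holds exactly when
$$\delta+(p-k)(1-R_1^2)<c_0(p-k)/k .$$
This is (9).

For general $T$, let $h=(1-\theta)c_0/k$. The piecewise linear function through $(0,1)$, $(c_0,h)$ and $(p,0)$ is convex and nonincreasing, because $h\le1-c_0/p$. If every $R_t^2\le c_m/k$, this function satisfies the constraints that define $H$. Hence $\mathcal A\ge c_0+ph=pc_0/k$. ∎
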